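\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\sP}{\mathsf{P}}

\title{Generalized Linear Models with Adaptive 1-Bit Measurements:\\ Optimal Thresholds and Exact Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines the smallest error with which $k$ regression coefficients can be estimated from $\alpha k$ threshold comparisons, as $k\to\infty$ under a Gaussian design. Each threshold may depend on the whole design and on all earlier bits. For Gaussian noise, the Bayes and minimax risks converge to the solution of an explicit integral equation. A threshold policy attains the limiting Bayes risk if and only if it tracks the posterior mean, and the minimax risk can be approached without knowing the noise variance. Every target error is reached with at most $\pi/2$ times the uncensored sample size plus the rate-distortion description length of the parameter. Without noise, the optimal error lies between $4^{-\alpha}$ and $3.25\cdot4^{-\alpha}$. These results follow from an identity between the error and a smoothed Fisher information. The identity holds for generalized linear models (GLMs) with log-concave 1-bit likelihoods, and it covers every policy in the Gaussian and Poisson models.
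\end{abstract}

\noindent{\bf Keywords:} 1-bit measurements, adaptive thresholds, generalized linear model, Fisher information, minimax risk, rate-distortion, Gaussian noise, Poisson noise.

\section{Introduction}
A comparator reports only whether its input exceeds a threshold. In sensor networks, low-power receivers and binary image sensors, the choice of that threshold decides how much information survives. The difficulty is that the best threshold depends on the parameter being estimated.

Shah, Cardone, Rush and Dytso~\cite{shah} studied GLMs observed through fixed thresholds. They derived the Fisher information matrix (FIM) and the asymptotics of maximum likelihood for a fixed number $k$ of parameters. For a Gaussian mean, thresholds placed by an oracle inflate the required sample size by $\pi/2$. They noted that such thresholds involve the unknown parameter, and they left open the optimal choice when the variance is also unknown.

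When $k$ is fixed, feedback replaces the oracle, since a vanishing fraction of the $n$ samples locates the parameter. When $k$ is comparable to $n$, no consistent pilot estimate exists. Every threshold is then misplaced, by an amount that depends on how the earlier ones were chosen. This work finds the optimal thresholds and the exact cost of censoring in that regime.

\subsection{Relevant literature}
For a scalar Gaussian mean, Kipnis and Duchi~\cite{kipnis} proved that $\pi/2$ is the optimal factor under feedback. Kumar and Vatedka~\cite{kumar} treated an unknown scale.

For many parameters, thresholding at the current prediction is an old idea. It underlies the sign-of-innovations filter~\cite{ribeiro}. Kamilov et al.~\cite{kamilov} proposed cutting the consistent region through its centroid and evaluated that rule numerically; see also~\cite{xu}. Baraniuk et al.~\cite{baraniuk} proved that adaptive thresholds turn polynomial decay of the noiseless error into exponential decay. Their guarantee covers sparse signals and holds simultaneously for all signals, but it does not identify the constant in the exponent. To our knowledge, neither the optimal error nor an optimal policy was known when $n/k$ is bounded.

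For non-adaptive measurements, Barbier et al.~\cite{barbier} found the exact Bayes error of high-dimensional GLMs, and S\'aenz and Sur~\cite{saenz} described posterior marginals. In the related problem of selecting which samples to label, Seung, Opper and Sompolinsky~\cite{seung} used the replica method to obtain learning curves that depend on the whole history, and they linked exponential decay to the information gained per query. Cui and Lu~\cite{cui} gave exact asymptotics for iterated empirical risk minimization, with an application to sample selection. These works evaluate given procedures, whereas our lower bound must hold for every policy.

Our proofs use the leave-one-out method for log-concave measures~\cite{talagrand}. They also borrow from spin glass theory the free energy at a prescribed mean~\cite{plefka}, and the idea that a centered free energy concentrates well enough to survive a union bound~\cite{subag}.

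\subsection{Contributions and Paper Outline}
\begin{enumerate}
\item Section~\ref{sec:prob} describes the censored GLM with feedback.
\item Section~\ref{sec:main} contains the main results. Theorem~\ref{thm:state} relates the error of an arbitrary policy to a smoothed Fisher information. Theorem~\ref{thm:opt} gives the exact Bayes and minimax risks under Gaussian noise and characterizes all asymptotically Bayes optimal policies.
\item Section~\ref{sec:ex} treats the Gaussian and Poisson models. Theorem~\ref{thm:cost} compares the optimal sample size with the uncensored one and with the rate-distortion function.
\end{enumerate}

\noindent{\bf Notation.} Logarithms are natural. $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. The density of $\N(0,s)$ is $\varphi_s$, and $\sP_sf=f*\varphi_s$. We write $\|\cdot\|$ for the Euclidean or operator norm, $W_p$ for the Wasserstein distance, and $x_\pm=\max(\pm x,0)$. Constants $C$ do not depend on $k$. Limits are taken as $k\to\infty$ unless stated otherwise.

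\section{Problem Formulation}\label{sec:prob}
Fix $\alpha>0$ and let $n=\lfloor\alpha k\rfloor$. The known design $V\in\R^{n\times k}$ has independent rows $v_i\sim\N(0,I_k/k)$. Given $V$ and $\theta\in\R^k$, the responses $X_i$ are independent, and the law of $X_i$ depends only on $\eta_i=v_i^T\theta$. One observes
\[
B_i=\begin{cases}1&\text{if }X_i\le\tau_i,\\-1&\text{if }X_i>\tau_i.\end{cases}
\]
Let $\F_t$ be generated by $V$, an independent random seed $\Xi$, and $B_1,\dots,B_t$. A \emph{policy} is any rule for which $\tau_i$ is $\F_{i-1}$-measurable. In particular, it may inspect future rows of $V$. An \emph{estimator} $\tilde\theta$ is $\F_n$-measurable, and its loss is $\mathsf L(\tilde\theta)=\|\tilde\theta-\theta\|^2/k$.

Put $F_\tau(\eta)=\Pr(X_i\le\tau\mid\eta_i=\eta)$. For a curve $F$ and a bit $b$, let $F^{[b]}=F$ if $b=1$ and $F^{[b]}=1-F$ if $b=-1$. Except in minimax statements, $\theta\sim\N(0,I_k)$ independently of $V$. The posterior given $\F_t$ is then
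\begin{equation}\label{eq:post}
\mu_t(d\theta)\propto e^{-\|\theta\|^2/2}\prod_{i\le t}f_i(v_i^T\theta)\,d\theta,\qquad f_i=F_{\tau_i}^{[B_i]}.
\end{equation}
Its mean, its variance per coordinate, and the prediction of $\eta_i$ are
\[
\hat\theta_t=\E[\theta\mid\F_t],\qquad m_t=\tfrac1k\E\big[\|\theta-\hat\theta_t\|^2\mid\F_t\big],\qquad c_i=v_i^T\hat\theta_{i-1}.
\]

\section{Main Result}\label{sec:main}
We first describe the error of an arbitrary policy and then optimize it.

\subsection{Fisher Information}
For $F:\R\to[0,1]$ and $m>0$, define, with $0/0=0$,
\[
J(F,\omega,m)=\frac{\big((\sP_mF)'(\omega)\big)^2}{\sP_mF(\omega)\,(1-\sP_mF(\omega))},\qquad
\bar J(F,c,s,m)=\E\,J\big(F,c+\sqrt{(s-m)_+}\,Z,m\big).
\]
Thus $J$ is the Fisher information about $\omega$ in one bit whose linear predictor is $\N(\omega,m)$. For an exponential family with natural parameter $\eta$ and sufficient statistic $T$, its value at $m=0$ is $\Var(\E[T\mid B])$, the weight in the FIM of~\cite{shah}.

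\begin{theorem}\label{thm:state}
Assume that:
\begin{enumerate}
\item each $F_\tau$ is nonincreasing, and both $F_\tau$ and $1-F_\tau$ are log-concave; and
\item with probability tending to one, the policy produces the same $n$ bits as some policy whose thresholds lie in a deterministic set $\mathcal T_k$ with $\log|\mathcal T_k|=o(k)$.
\end{enumerate}
Then
\begin{equation}\label{eq:state}
\max_{t\le n}\ \E\,\bigg|\,m_t\Big(1+\frac1k\sum_{i\le t}\bar J(F_{\tau_i},c_i,m_{i-1},m_t)\Big)-1\bigg|\to0.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:state}, which uses the tools of Appendix~\ref{app:tools}.
\end{proof}

The inverse error is therefore the prior precision plus the information collected per parameter. The value of bit $i$ depends both on the error $m_{i-1}$ when it was taken and on the error $m_t$ when it is used. The next proposition, proved in Appendix~\ref{app:round}, shows that condition~2 restricts nothing in our examples.

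\begin{prop}\label{prop:round}
Both conditions hold for every policy if $X_i\sim\N(\eta_i,\sigma^2)$ with $\sigma\ge0$, or if $X_i\sim\mathrm{Poisson}(e^{\eta_i})$.
\end{prop}

\subsection{Optimal Thresholds and Minimax Risk}
Let $X_i\sim\N(\eta_i,\sigma^2)$ with $\sigma\ge0$. Define
\[
\Lambda(w)=\frac{\varphi(w)^2}{\Phi(w)\Phi(-w)},\qquad \psi(a)=\E\,\Lambda(\sqrt a\,Z),\qquad
H(m,s)=\frac{m}{m+\sigma^2}\,\psi\Big(\frac{(s-m)_+}{m+\sigma^2}\Big),
\]
and consider the equation
\begin{equation}\label{eq:M}
M(\alpha)+\int_0^\alpha H\big(M(\alpha),M(r)\big)\,dr=1,\qquad\alpha\ge0.
\end{equation}

\begin{theorem}\label{thm:opt}
Equation~\eqref{eq:M} has a unique measurable solution $M_\sigma:[0,\infty)\to(0,1]$. It is continuous and decreases strictly to zero. For all $\alpha>0$ and $\sigma\ge0$:
\begin{enumerate}
\item Every policy and estimator satisfy $\Pr\big(\mathsf L(\tilde\theta)\le M_\sigma(\alpha)-\delta\big)\to0$ for each $\delta>0$.
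\item A policy satisfies $\mathsf L(\hat\theta_n)\to M_\sigma(\alpha)$ in probability if and only if
\begin{equation}\label{eq:track}
\frac1n\sum_{i\le n}\E\min\big(1,|\tau_i-v_i^T\hat\theta_{i-1}|\big)\to0.
\end{equation}
\item With the infimum taken over policies and estimators,
\[
\lim_{k\to\infty}\ \inf\ \sup_{\|\theta\|^2\le k}\E_\theta\,\mathsf L(\tilde\theta)=M_\sigma(\alpha).
\]
Moreover, there is a family of schemes, indexed by $\delta>0$ and not using $\sigma$, such that $\lim_{\delta\to0}\limsup_k\sup_{\|\theta\|^2\le k}\E_\theta\mathsf L(\tilde\theta)=M_\sigma(\alpha)$ for every $\sigma\geq0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

The single rule $\tau_i=v_i^T\hat\theta_{i-1}$ is thus optimal for all horizons at once. Planning ahead, dithering and knowledge of future predictors give no asymptotic gain.

\begin{remark}
Condition~\eqref{eq:track} allows cheaper implementations. If $\hat\theta_{i-1}$ is replaced by the average of $R$ independent draws from the log-concave law $\mu_{i-1}$, then $\E(\tau_i-c_i)^2\le1/R$. If the posterior mean is fed back only at $R$ equally spaced times, then $\E(\tau_i-c_i)^2=\E m_j-\E m_{i-1}$, where $j$ is the time of the last update, and these terms average to $O(1/R)$. In both cases any $R\to\infty$ suffices.
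\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Example 1: Gaussian Distribution}
For $D\in(0,1)$, let $\alpha^*(D)=M_\sigma^{-1}(D)$ be the number of bits per parameter needed to reach error $D$. The corresponding number of uncensored samples is $\alpha_0(D)=(1-D)(1+\sigma^2/D)$; see~\cite{tse}. The rate-distortion function of the prior is $R(D)=\log(1/D)/\log4$ bits.

\begin{theorem}\label{thm:cost}
For all $\sigma\ge0$ and $D\in(0,1)$, we have $\alpha^*(D)\ge\frac\pi2\alpha_0(D)$ and
\begin{equation}\label{eq:cost}
\frac{\alpha_0(D)}{\log2}\ \le\ \alpha^*(D)-R(D)+\frac{1-D}{\log4}\ \le\ \frac\pi2\,\alpha_0(D).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:cost}. The two constants are $1/\log2\approx1.44$ and $\pi/2\approx1.57$. We discuss three cases.

\smallskip\noindent{\em $\bullet$ Case 1: Known positive variance.} Theorem~\ref{thm:cost} gives
\[
\tfrac\pi2\,\alpha_0(D)\le\alpha^*(D)\le\tfrac\pi2\,\alpha_0(D)+R(D).
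\]
The oracle factor $\pi/2$ of~\cite{shah} therefore persists at every sampling ratio. Not knowing where to put the thresholds costs at most the number of bits needed to describe $\theta$ to the target accuracy. In particular, $M_\sigma(\alpha)\sim\pi\sigma^2/(2\alpha)$ as $\alpha\to\infty$.

\smallskip\noindent{\em $\bullet$ Case 2: No noise.} Here $\alpha_0(D)=1-D$, and \eqref{eq:cost} becomes
\[
e^{1-M_0(\alpha)}\ \le\ 4^{\alpha}M_0(\alpha)\ \le\ (2^\pi/e)^{1-M_0(\alpha)}\ <\ 3.25.
\]
No encoder of $\theta$ with $\alpha k$ bits has mean squared error below $4^{-\alpha}$. Comparisons along random directions thus attain the best possible exponent. Their excess rate $\alpha^*(D)-R(D)$ lies between $0.72(1-D)$ and $0.85(1-D)$ bits per parameter.

\smallskip\noindent{\em $\bullet$ Case 3: Unknown variance.} By part~3 of Theorem~\ref{thm:opt}, the same sample sizes suffice when $\sigma$ is unknown. The scheme spends $\delta k$ bits on estimating $\sigma$ and $\|\theta\|$, and then thresholds at a plug-in posterior mean. This settles the threshold question of~\cite{shah} in the proportional regime, with feedback and with the variance as a nuisance parameter.

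\subsection{Example 2: Poisson Distribution}
Let $X_i\sim\mathrm{Poisson}(e^{\eta_i})$. For $j=\lfloor\tau\rfloor\ge0$,
\begin{equation}\label{eq:poi}
F_\tau(\eta)=\int_\eta^\infty g_j(z)\,dz,\qquad g_j(z)=\frac{\exp((j+1)z-e^z)}{j!}.
\end{equation}
Every policy satisfies~\eqref{eq:state} with
\[
J(F_\tau,\omega,m)=\frac{(\sP_mg_j(\omega))^2}{\int_\omega^\infty\sP_mg_j\ \int_{-\infty}^\omega\sP_mg_j}.
\]
At $m=0$ this is the Poisson weight of~\cite{shah}. For $m>0$ it is the information in a censored Poisson-lognormal count, so the remaining uncertainty about $\theta$ acts as overdispersion. This weight lacks the symmetry used in Theorem~\ref{thm:opt}, and we do not identify the optimal Poisson policy.

\section{Conclusion}
For Gaussian regression with a proportional number of parameters, we have found the optimal adaptive thresholds and the exact Bayes and minimax risks. The cost of censoring is a factor $\pi/2$ plus at most the description length of the parameter. The underlying Fisher information identity extends to other log-concave 1-bit GLMs. Structured designs, sparse parameters and quantizers other than thresholds are not covered.

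\appendix
\section{Log-Concave Measures and Random Designs}\label{app:tools}
Call a probability measure $\nu$ on $\R^k$ \emph{strongly log-concave} (SLC) if its density with respect to $\N(0,I_k)$ is log-concave. We use the following standard facts~\cite{bgl}. The Poincar\'e inequality $\Var_\nu g\le\E_\nu\|\nabla g\|^2$ holds, so the covariance is at most $I_k$. Every 1-Lipschitz function is sub-Gaussian about its mean, with variance proxy $1$. Finally,
\begin{equation}\label{eq:T2}
W_2^2(\nu',\nu)\le2\,\KL(\nu'\|\nu)\le\E_{\nu'}\big\|\nabla\log(d\nu'/d\nu)\big\|^2.
\end{equation}
If $\nu$ is centered, the covariance bound gives $\|\E_\nu[xg(x)]\|^2\le\E_\nu g^2$. Marginals and convolutions preserve log-concavity. Put $K=2+\sqrt\alpha$. The event $\Omega_k=\{\|V\|\le K\}$ has probability at least $1-e^{-k/2}$.

The first lemma is a form of the classical theorem on random projections~\cite{df}.

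\begin{lem}\label{lem:proj}
There are $\delta_k\to0$ with the following property. Let $\nu$ be centered and SLC, let $m=\E_\nu\|x\|^2/k$, and let $\Delta(v)$ be the $W_2$ distance from the law of $v^Tx$ under $\nu$ to $\N(0,m)$. If $v\sim\N(0,I_k/k)$, then $\Pr(\Delta(v)>\delta_k+r)\le e^{-kr^2/2}$ for all $r>0$.
\end{lem}
\begin{proof}
The function $\Delta$ is 1-Lipschitz. By Gaussian concentration, it suffices to show $\E\Delta\to0$ along any sequence of measures, and we may assume $m\to m_\infty$. For independent $x,x'\sim\nu$, we have $\Var\|x\|^2\le4k$ and $\E(x^Tx')^2\le k$. Hence the random characteristic function $\E_\nu e^{\mathrm iz v^Tx}$ has mean $\E e^{-z^2\|x\|^2/2k}\to e^{-z^2m_\infty/2}$ and mean squared modulus $\E e^{-z^2\|x-x'\|^2/2k}\to e^{-z^2m_\infty}$. So the law of $v^Tx$ converges weakly in probability to $\N(0,m_\infty)$. Its expected fourth moment $3\E\|x\|^4/k^2$ is bounded, which gives $\E\Delta\to0$.
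\end{proof}

For a strongly convex $U$ with bounded Hessian, define
\[
A(U)=\min_h\log\int e^{-U(x)+h^Tx}\,dx.
\]
Let $\nu_U\propto e^{-U(x)+h^Tx}dx$ at the minimizing $h$. This is the unique centered measure of that form. For functions $G,G_1$ with bounded Hessians, the envelope and implicit function theorems give
\begin{equation}\label{eq:der}
\frac{d}{d\lambda}A(U+\lambda G)=-\E G,\qquad\Big|\frac{d}{d\lambda}\E G_1\Big|\le\sqrt{\Var G\;\Var G_1},
\end{equation}
with moments taken under $\nu_{U+\lambda G}$. Indeed, $-\frac{d}{d\lambda}\E G_1$ is the covariance of the residuals of $G$ and $G_1$ after linear regression on $x$. The bound needs only quadratic growth of $G_1$.

Let $\mathcal U_L$ be the class of $C^2$ functions on $\R$ with $u(0)=u'(0)=0$ and $0\le u''\le L$. Let $\rho_{u,m}$ be the one-dimensional measure $\nu_U$ with $U(y)=y^2/2m+u(y)$. For centered laws, put $\zeta(P,Q)=\sup_{g\in\mathcal U_1}|\int g\,d(P-Q)|$. Note that $|\Var P-\Var Q|\le2\zeta(P,Q)$.

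Feedback makes each likelihood factor depend on the other rows of $V$, which rules out a direct leave-one-out argument. The next lemma removes this obstacle.

\begin{lem}\label{lem:cav}
Fix $L$, and let $u\in\mathcal U_L^n$ be random, with arbitrary dependence on $V$. Let $\nu=\nu_U$ for $U(x)=\|x\|^2/2+\sum_iu_i(v_i^Tx)$. Let $m=\E_\nu\|x\|^2/k$, and let $\nu_i$ be the law of $v_i^Tx$ under $\nu$. Then, in probability,
\[
\frac1k\sum_{i\le n}\zeta(\nu_i,\rho_{u_i,m})\to0,\qquad m-m^2-\frac1k\sum_{i\le n}\big(m-\Var\rho_{u_i,m}\big)\to0.
\]
\end{lem}
\begin{proof}
On $\Omega_k$, the Cram\'er--Rao inequality shows that every linear tilt of $\nu$ has covariance at least $m_*I_k$, where $m_*=1/(1+LK^2)$. Call $\chi$ a \emph{test function} if $\chi(0)=0$ and $|\chi'(y)|\le(2L+1)|y|$. This class contains $\mathcal U_1$ and each $yu_i'(y)$. By~\eqref{eq:der} and the Poincar\'e inequality, $\int\chi\,d\rho_{u_i,m}$ is Lipschitz in $m\in[m_*,1]$, uniformly in $u_i$ and $\chi$.

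\emph{Step 1: The design can be resampled.} For $a\in[1,2]$ and $u\in\mathcal U_{L+1}^n$, write $A(V,a,u)$ for the value of $A$ at $a\|x\|^2/2+\sum_iu_i(v_i^Tx)$. On the convex set $\{\|V\|\le K\}$,
\[
\sum_i\|\nabla_{v_i}A\|^2=\sum_i\big\|\E[x\,u_i'(v_i^Tx)]\big\|^2\le(L+1)^2\,\E\|Vx\|^2\le Ck.
\]
The centering is what makes this bound of order $k$. Extend $A$ to all matrices with the same Lipschitz constant, and let $V'$ be an independent copy of $V$. The entries have variance $1/k$, so for fixed $(a,u)$,
\[
\Pr\big(|A(V,a,u)-A(V',a,u)|>\delta k\big)\le4e^{-\delta^2k^2/C}.
\]
By the Arzel\`a--Ascoli theorem, $\mathcal U_{L+1}$ is totally bounded in the norm $\sup_y|u(y)|/(1+y^4)$. By~\eqref{eq:der}, moving $a$ and every $u_i$ by at most $\delta$ changes $A$ by at most $C\delta k$ when $\|V\|\le K$. A union bound over a net of size $e^{O(k)}$ therefore gives
\[
\sup_{a,u}|A(V,a,u)-A(V',a,u)|=o_P(k).
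\]
Now take $G=\|x\|^2/2$, or $G=\sum_ig_i(v_i^Tx)$ with $g_i\in\mathcal U_1$. The Poincar\'e inequality gives $\Var G\le K^4k$. So~\eqref{eq:der} yields, for $u\in\mathcal U_L^n$ and $\lambda\in(0,1]$,
\[
|A(U+\lambda G)-A(U)+\lambda\E_{\nu_U}G|\le K^4\lambda^2k/2.
\]
The values of $\E_{\nu_U}G$ computed from $V$ and from $V'$ thus differ by at most $K^4\lambda k+o_P(k)/\lambda$, uniformly in $u$ and $(g_i)$. Since $\lambda$ is arbitrary, they differ by $o_P(k)$. Maximize over each $g_i$ separately, once for each sign of the difference. With primes denoting quantities computed from $(V',u)$, we obtain
\[
m-m'\to0,\qquad\frac1k\sum_i\zeta(\nu_i,\nu_i')\to0.
\]
As $u$ is independent of $V'$, it remains to prove the lemma uniformly over deterministic $u$.

\emph{Step 2: Leave one out.} All estimates in this step are uniform in $u$ and $i$. Write $v=v_i$. Let $\bar\nu$ and $\bar m$ be obtained by replacing $u_i$ with $0$; they are independent of $v$. Write $\rho_{u_i,\bar m}\propto w\varphi_{\bar m}$ with $w(y)=e^{-u_i(y)+\lambda y}$. Integration by parts gives $\lambda=\int u_i'\,d\rho_{u_i,\bar m}$, so $|\lambda|\le L$. Hence $w,|w'|,|w''|\le Ce^{C|y|}$. Put
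\[
\Psi_0(q)=\E\,w(\sqrt q\,Z),\qquad\Psi_1(q)=\E\,w'(\sqrt q\,Z).
\]
Jensen's inequality gives $\Psi_0(\bar m)\ge e^{-L/2}$. Since $\rho_{u_i,\bar m}$ is centered, $\Psi_1(\bar m)=0$.

Let $\tilde\nu\propto w(v^Tx)\,\bar\nu$. By Lemma~\ref{lem:proj} and sub-Gaussian tails, its normalizer is $\Psi_0(\bar m)+o_P(1)$, and
\begin{equation}\label{eq:tilde}
\sup_\chi\Big|\E_{\tilde\nu}\chi(v^Tx)-\int\chi\,d\rho_{u_i,\bar m}\Big|=o_P(1),\qquad\KL(\tilde\nu\|\bar\nu)=O_P(1).
\end{equation}
We next show that the mean $b$ of $\tilde\nu$ satisfies $\|b\|=o_P(1)$. Take independent $x,x'\sim\bar\nu$, and put $q=\|x\|^2/k$, $q'=\|x'\|^2/k$ and $R=x^Tx'/k$. For jointly Gaussian $Y,Y'$, the $j$th derivative of $\E[w(Y)w(Y')]$ in their covariance is $\E[w^{(j)}(Y)w^{(j)}(Y')]$. Taylor's formula gives
\[
\E_v\big\|\E_{\bar\nu}[x\,w(v^Tx)]\big\|^2
=k\,\E\Big[R\,\Psi_0(q)\Psi_0(q')+R^2\Psi_1(q)\Psi_1(q')+O\big(|R|^3e^{C(q+q')}\big)\Big].
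\]
Sub-Gaussian concentration gives $\E R^4=O(k^{-2})$ and $\E e^{Cq}=O(1)$. Also, for $j=0,1$,
\[
|\Psi_j(q)-\Psi_j(\bar m)|\le Ce^{Cq}|q-\bar m|^{1/2}\to0\quad\text{in }L^2.
\]
The first term above equals $\|\E[x(\Psi_0(q)-\Psi_0(\bar m))]\|^2$, which is at most $\E(\Psi_0(q)-\Psi_0(\bar m))^2\to0$. The second is at most $k(\E R^4)^{1/2}\,\E\Psi_1(q)^2\to0$. The third is $O(k^{-1/2})$. Thus $\|b\|=o_P(1)$.

We have $\nu\propto e^{h^Tx}\tilde\nu$ for some $h$. On $\Omega_k$, the covariance bound gives $m_*\|h\|^2\le-h^Tb$. Therefore
\[
\KL(\nu\|\tilde\nu)+\KL(\tilde\nu\|\nu)=-h^Tb\le\|b\|^2/m_*.
\]
By~\eqref{eq:T2} and~\eqref{eq:tilde}, $W_2(\nu,\tilde\nu)=o_P(1)$ and $W_2(\nu,\bar\nu)=O_P(1)$. The latter implies $m-\bar m=o_P(1)$. Hence
\[
\sup_\chi\Big|\int\chi\,d(\nu_i-\rho_{u_i,m})\Big|=o_P(1).
\]
These suprema are bounded on $\Omega_k$, so their average over $i$ also tends to zero. This proves the first assertion. The second follows by taking $\chi=yu_i'(y)$ and using the integration by parts identities
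\[
km+\sum_i\int yu_i'\,d\nu_i=k,\qquad\int yu_i'\,d\rho_{u_i,m}=1-\frac{\Var\rho_{u_i,m}}m.\qedhere
\]
\end{proof}

\section{Proof of Theorem 1}\label{app:state}
Let $\mathcal M$ be the set of nonincreasing functions $\R\to[0,1]$, with the $L^1(\varphi)$ metric. It is compact by Helly's theorem. Let $\Pi(f,\omega,m)$ be the law with density proportional to $f(y)\varphi_m(y-\omega)$. Differentiation gives
\begin{equation}\label{eq:tweedie}
\Var\,\Pi(f,\omega,m)=m+m^2(\log\sP_mf)''(\omega).
\end{equation}
Summing over the two bits,
\begin{equation}\label{eq:varJ}
\sum_b\sP_mF^{[b]}(\omega)\,\Var\,\Pi(F^{[b]},\omega,m)=m-m^2J(F,\omega,m).
\end{equation}
In particular, $0\le J\le1/m$. H\"older's inequality gives $|(\sP_mF)'|\le Cm^{-1/2}\min_b(\sP_mF^{[b]})^{3/4}$. Hence $J$ and $\bar J$ are jointly continuous for $F\in\mathcal M$ and $m>0$, including at $F\equiv0$ and $F\equiv1$.

Each $\mu_t$ is SLC, so $m_t\le1$ and the expression in~\eqref{eq:state} is bounded. It therefore suffices to prove convergence in probability along an arbitrary sequence $t=t_k\le n$. Put $y_i=\eta_i-c_i$ and $\tilde F_i=F_{\tau_i}(c_i+\cdot)$. Let $q_i$ be the law of $y_i$ given $\F_{i-1}$, and for $i\le t$ let $\beta_i$ be its law given $\F_t$.

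\emph{Step 1: The error is bounded below.} Let $p$ be the probability of the observed string of $n$ bits given $(V,\Xi)$. Outside an event of probability at most $e^{-k}$, we have $p\ge2^{-n}e^{-k}$. The density of $\mu_j$ is at most $(2\pi)^{-k/2}/p$, while its entropy is at most $\frac k2\log(2\pi em_j)$. Thus, outside that event,
\begin{equation}\label{eq:low}
\min_{j\le n}m_j\ge\underline m:=e^{-3}4^{-\alpha}.
\end{equation}

\emph{Step 2: Predictions are Gaussian.} We claim that
\begin{equation}\label{eq:pred}
\frac1k\sum_{i\le n}\E\,\mathsf{TV}\big(q_i,\N(0,m_{i-1})\big)\to0.
\end{equation}
If log-concave densities converge weakly to a density, they converge in total variation~\cite{cule}. In view of~\eqref{eq:low}, it is enough to show that, for each $\delta>0$, only $o_P(k)$ indices have $W_1(q_i,\N(0,m_{i-1}))>\delta$.

Suppose first that the thresholds lie in $\mathcal T_k$. Fix a deterministic list $(\tau_j,b_j)_{j\le n}$ and define $\mu_{i-1}$ by~\eqref{eq:post}, ignoring indices where the normalizer vanishes. This measure depends only on $v_1,\dots,v_{i-1}$. Apply Lemma~\ref{lem:proj} with successive conditioning. For large $k$, the probability that at least $\delta k$ indices have distance above $2\delta$ is at most $2^ne^{-\delta^3k^2/2}$. There are $(2|\mathcal T_k|)^n=e^{o(k^2)}$ lists, so a union bound covers the list actually produced.

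For a general policy, condition~2 gives a policy with values in $\mathcal T_k$ whose joint law of $(\theta,V,\Xi,B_1,\dots,B_n)$ is within $o(1)$ in total variation. Its posteriors $\mu_j'$ then satisfy $\max_j\E\,\mathsf{TV}(\mu_j,\mu_j')\to0$. If two SLC measures are at distance $d\le1/2$ in total variation, the means of a 1-Lipschitz function differ by at most $3\sqrt d$. To see this, compare each mean with the mean under the normalized common part; the variance bound limits each difference to $\sqrt{d/(1-d)}$. Apply this to linear functions, to $\|\theta-\hat\theta_j\|$, and to Lipschitz functions of $v_{j+1}^T\theta$. We get
\[
\|\hat\theta_j-\hat\theta_j'\|\le3\sqrt d,\qquad|m_j-m_j'|\le C/\sqrt k,\qquad W_1(q_{j+1},q_{j+1}')\le6\|v_{j+1}\|\sqrt d.
\]
This proves~\eqref{eq:pred}.

\emph{Step 3: Smoothing.} Let $\mu_t^\epsilon$ be~\eqref{eq:post} with $\sP_\epsilon f_i$ in place of $f_i$. It is the posterior for the same policy in the model with curves $\sP_\epsilon F_\tau$. Monotonicity gives $\sP_\epsilon F^{[b]}\ge F^{[b]}/2$ and $\int|F-\sP_\epsilon F|\le\sqrt\epsilon$. By the first bound and $\log x\le x-1$, the binary divergence from $F$ to $\sP_\epsilon F$ is at most $2|F-\sP_\epsilon F|$. The chain rule, \eqref{eq:low} and~\eqref{eq:pred} now give
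\[
\E\,\KL(\mu_t\|\mu_t^\epsilon)\le2\sum_{i\le t}\E\,|F_{\tau_i}-\sP_\epsilon F_{\tau_i}|(\eta_i)\le Ck\sqrt\epsilon+o(k).
\]
By~\eqref{eq:T2}, a bound of the same form holds for $\E W_2^2(\mu_t,\mu_t^\epsilon)$. On $\Omega_k$, the squared $W_2$ distances between the two laws of $\eta_i$ sum to at most $K^2W_2^2(\mu_t,\mu_t^\epsilon)$.

Log-concavity and~\eqref{eq:tweedie} give $0\le-(\log\sP_\epsilon f_i)''\le1/\epsilon$. Translate $\mu_t^\epsilon$ to have mean zero, and absorb all linear terms into $h$. The result has the form in Lemma~\ref{lem:cav}, with $L=1/\epsilon$ and $u_i=0$ for $i>t$. Write $m^\epsilon$ for its variance per coordinate. In the coordinate $y_i$, the translate of $\rho_{u_i,m^\epsilon}$ is $\Pi(\sP_\epsilon\tilde F_i^{[B_i]},\omega_i,m^\epsilon)$ for some $\omega_i\in\R$.

Let $d_w(P,Q)$ be the supremum of $|\int g\,d(P-Q)|$ over $C^2$ functions with $|g|,|g'|,|g''|\le1$. This metric is translation invariant and metrizes weak convergence. It is at most $W_2$, and at most $2\zeta$ for centered laws. Let $\epsilon=\epsilon_k\to0$ slowly enough that Lemma~\ref{lem:cav} still applies. Then, in probability,
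\begin{gather}
m^\epsilon-m_t\to0,\qquad\frac1k\sum_{i\le t}d_w\Big(\beta_i,\Pi\big(\sP_\epsilon\tilde F_i^{[B_i]},\omega_i,m^\epsilon\big)\Big)\to0,\label{eq:marg}\\
m_t-m_t^2-\frac1k\sum_{i\le t}(m_t-\Var\beta_i)\to0.\label{eq:trace}
\end{gather}
It remains to identify the distribution of the $\omega_i$.

\emph{Step 4: A law of large numbers.} Fix a bit $b$, a bounded continuous function $a$ on $\mathcal M\times[0,1]$, and a bounded Lipschitz function $g$. With $a_i=a(\tilde F_i,m_{i-1})$, we claim that
\begin{equation}\label{eq:lln}
\frac1k\sum_{i\le t}a_i\Big(1_{\{B_i=b\}}\,g(y_i)-\int g\,\tilde F_i^{[b]}\varphi_{m_{i-1}}\Big)\to0\quad\text{in }L^1.
\end{equation}
Put $Y_i=a_i1_{\{B_i=b\}}g(y_i)$, $D_i=Y_i-\E[Y_i\mid\F_i]$ and $T_j=\sum_{i\le j}D_i$. Given $\F_j$, the variable $D_j$ has mean zero. As functions of $\theta$, $D_j$ and $T_j$ have Lipschitz constants at most $C\|V\|$ and $C\|V\|\sqrt n$. The Poincar\'e inequality gives $\E[T_jD_j]\le C\sqrt n$, so
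\[
\E T_t^2\le2\sum_{j\le t}\E[T_jD_j]=O(k^{3/2}).
\]
Next, the variables $\E[Y_i\mid\F_i]-\E[Y_i\mid\F_{i-1}]$ are bounded martingale differences. Finally, $\E[Y_i\mid\F_{i-1}]=a_i\int g\tilde F_i^{[b]}dq_i$. Together with~\eqref{eq:pred}, this proves~\eqref{eq:lln}.

\emph{Step 5: Deconvolution.} We show that, in probability,
\begin{equation}\label{eq:Q}
Q_k:=\frac1k\sum_{i\le t}\Big(\Var\beta_i-m_t+m_t^2\,\bar J(\tilde F_i,0,m_{i-1},m_t)\Big)\to0.
\end{equation}
Suppose not. Then, along a subsequence and for some $\delta>0$ and a fixed sign, the events
\[
\mathcal E_k=\{\pm Q_k>\delta\}\cap\Omega_k\cap\{\min\nolimits_{j\le t}m_j\ge\underline m\}\in\F_t
\]
have probability at least $\delta$. The summands are bounded on $\Omega_k$, so $t/k$ is bounded below.

Let $I$ be an independent uniform index in $\{1,\dots,t\}$, and condition on $\mathcal E_k$. The random law $\beta_I$ is tight, because $\E y_i^2\le1$. Pass to a subsequence and a Skorokhod representation on which
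\[
(\tilde F_I,m_{I-1},m_t,B_I,\omega_I,\beta_I)\to(F,s,m,B,\omega,\beta)
\]
almost surely, with $\omega\in[-\infty,\infty]$ and $s,m\ge\underline m$. By~\eqref{eq:marg}, we may also assume that $m^\epsilon\to m$ and that the $I$th distance in~\eqref{eq:marg} tends to zero. Note that $\sP_\epsilon\tilde F_I\to F$ in $\mathcal M$.

Multiply~\eqref{eq:lln} by $1_{\mathcal E_k}$ and by a continuous function of $m_t$, and take expectations. Conditioning on $\F_t$ replaces $g(y_i)$ with $\int g\,d\beta_i$. In the limit,
\begin{equation}\label{eq:mix}
\E\big[1_{\{B=b\}}\,\beta(dy)\mid F,s,m\big]=F^{[b]}(y)\,\varphi_s(y)\,dy.
\end{equation}
Let $S_b$ be the interior of the interval $\{F^{[b]}>0\}$. By~\eqref{eq:mix}, $\beta(S_B)=1$ almost surely.

This forces $\omega$ to be finite. Indeed, suppose $\omega=+\infty$. Given a compact interval in $S_B$, choose another one in $S_B$ strictly to its right. Under the laws $\Pi$ in~\eqref{eq:marg}, the ratio of the first mass to the second tends to zero. Hence $\beta(S_B)=0$, a contradiction. The case $\omega=-\infty$ is symmetric. Dominated convergence now gives $\beta=\Pi(F^{[B]},\omega,m)$.

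Condition on $(F,s,m)$. For a bit $b$ with $S_b\ne\emptyset$, define the measure
\[
\kappa_b(dz)=\frac{\Pr(B=b,\ \omega\in dz\mid F,s,m)}{\sP_mF^{[b]}(z)}.
\]
Equation~\eqref{eq:mix} says that $\int\varphi_m(y-z)\,\kappa_b(dz)=\varphi_s(y)$ for almost every $y\in S_b$. Equivalently,
\[
\int e^{yz/m}\,e^{-z^2/2m}\,\kappa_b(dz)=\sqrt{m/s}\;e^{y^2(1/m-1/s)/2}.
\]
The left side is log-convex in $y$, so $m\le s$. The measure $\N(0,s-m)$ satisfies the same equation. A Laplace transform on an open interval determines the measure, so $\kappa_b=\N(0,s-m)$. By~\eqref{eq:varJ},
\[
\E[\Var\beta\mid F,s,m]=m-m^2\bar J(F,0,s,m).
\]
On $\Omega_k$ the laws $\beta_I$ are uniformly sub-Gaussian about their means, so $\Var\beta_I\to\Var\beta$. Bounded convergence gives $\E[Q_k\mid\mathcal E_k]\to0$, which contradicts the definition of $\mathcal E_k$. This proves~\eqref{eq:Q}.

Substitute~\eqref{eq:Q} into~\eqref{eq:trace} and divide by $m_t$, using~\eqref{eq:low}. This gives~\eqref{eq:state}.\qed

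\section{Proof of Proposition 1}\label{app:round}
For the Gaussian model, $F_\tau(\eta)$ equals $\Phi((\tau-\eta)/\sigma)$ or $1_{\{\eta\le\tau\}}$, so condition~1 holds. For the Poisson model, it holds because the density $g_j$ in~\eqref{eq:poi} is log-concave, and $F_\tau\equiv0$ for $\tau<0$.

For condition~2, run the given rule and round each requested threshold. In the Poisson model, $\E X_i^2$ is bounded for $k\ge5$, so $\max_iX_i\le k$ with probability tending to one. The set $\mathcal T_k=\{-1,0,\dots,k\}$ therefore suffices.

In the Gaussian model, take $\mathcal T_k=k^{-6}\mathbb Z\cap[-k,k]$. With probability tending to one, $\max_i|X_i|<k-1$. So it is enough to show that $\Pr(\min_i|X_i-\tau_i|\le k^{-6})\to0$ under the original policy. For $\sigma>0$, this probability is at most $nk^{-6}/\sigma$.

Let $\sigma=0$ and $j=\lceil\gamma k\rceil$, where $\gamma>0$ is a small constant. A given set of $j$ rows has smallest singular value below $1/2$ with probability at most $e^{-k/32}$. For small $\gamma$, a union bound excludes this for all such sets. Fix such a $V$ with $\|V\|\le K$, and fix $\Xi$.

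Each bit string determines its thresholds. Up to boundaries, it therefore corresponds to a convex cell
\[
\mathcal C=\{x:\ell_i(x)\ge0\text{ for all }i\},\qquad\ell_i(x)=b_i(\tau_i-v_i^Tx).
\]
Cells of prior mass below $4^{-n}$ have total mass at most $2^{-n}$. Consider any other cell. The points with $\|x\|>k$, or with $|\ell_i(x)|\le1/k$ for at least $j$ indices, have prior mass at most $e^{-k^2/4}+2^n(2/k)^j<4^{-n}$ for large $k$. So $\mathcal C$ contains a point of norm at most $k$ at which fewer than $j$ of the $\ell_i$ are at most $1/k$.

A displacement of norm at most $2k^{-3/2}$ raises each of these small values by $k^{-2}$. It changes the others by at most $2Kk^{-3/2}$. We obtain a point $x_0$ with $\|x_0\|\le2k$ and $\min_i\ell_i(x_0)\ge k^{-2}$.

Put $\lambda=k^{-3}$. On the subset $(1-\lambda)\mathcal C+\lambda x_0$ of $\mathcal C$, we have $\min_i\ell_i\ge k^{-5}$. By convexity of $\|x\|^2$, this subset carries at least a fraction $(1-\lambda)^ke^{-2\lambda k^2}=1-o(1)$ of the prior mass of $\mathcal C$. Summing over cells completes the proof.\qed

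\section{Proof of Theorem 2}\label{app:opt}
We use two classical facts: $\Lambda$ is strictly decreasing in $|w|$, and $\varphi/\Phi$ is convex (see~\cite{sampford} and~\cite[Sec.~II]{kipnis}). Thus $\psi$ is decreasing, with $\psi(0)=2/\pi$. It is Lipschitz because $\Lambda''$ is bounded. The function $\Lambda/\varphi=\varphi/\Phi+\varphi/(1-\Phi)$ is even, convex and of linear growth. Hence
\begin{equation}\label{eq:psi}
\sqrt{1+a}\;\psi(a)=\varphi(0)\,\E\,\frac\Lambda\varphi\Big(\sqrt{\tfrac a{1+a}}\,Z\Big)\quad\text{is nondecreasing and bounded by some }C_0.
\end{equation}
It follows that $0<H\le1$, and that $H(m,s)$ is nondecreasing in $m$ and nonincreasing in $s$. It is Lipschitz in $(m,s,\sigma^2)$ when $m$ is bounded below. Also, $H(m,s)\le C_0\sqrt{m/s}$ for $m\le s$.

\subsection{The integral equation}
Let $N$ be measurable with $e^{-2C_0r}\le N(r)\le1$. The map $m\mapsto m+\int_0^\alpha H(m,N(r))\,dr$ is continuous with slope at least $1$. It is at least $1$ at $m=1$. At $m=e^{-2C_0\alpha}$ it is at most $m+1-e^{-C_0\alpha}\le1$. So it equals $1$ at a unique point $(\Gamma N)(\alpha)\in[e^{-2C_0\alpha},1]$. The operator $\Gamma$ preserves order, and its iterates from $N\equiv1$ decrease to a solution $M$ of~\eqref{eq:M}. The slope bound and $0<H\le1$ show that $M$ is 1-Lipschitz and strictly decreasing. Since $\alpha H(M(\alpha),1)\le1$, it tends to zero.

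For any measurable $N$ with values in $(0,1]$, define the residual
\[
e(r)=N(r)+\int_0^rH(N(r),N(r'))\,dr'-1.
\]
Subtract~\eqref{eq:M}, and use monotonicity to replace the first argument $N(r)$ of $H$ by $M(r)$. On $[0,\alpha]$ this gives
\begin{equation}\label{eq:stab}
(M-N)_\pm(r)\le e(r)_\mp+C\int_0^r(M-N)_\pm(r')\,dr'.
\end{equation}
Gr\"onwall's inequality yields uniqueness. Taking $N=M_{\sigma'}$ shows that $M_\sigma(\alpha)$ is jointly continuous in $(\sigma,\alpha)$.

\subsection{Parts 1 and 2}
Here $\sP_mF_\tau(\omega)=\Phi((\tau-\omega)/\sqrt{m+\sigma^2})$. Therefore
\[
m\bar J(F_{\tau_i},c_i,m_{i-1},m)=\frac m{m+\sigma^2}\,\E\,\Lambda\bigg(\frac{\tau_i-c_i+\sqrt{(m_{i-1}-m)_+}\,Z}{\sqrt{m+\sigma^2}}\bigg)=:H(m,m_{i-1})-\Delta_i(m).
\]
The upper level sets of $\Lambda$ are symmetric intervals. So the expectation is strictly decreasing in $|\tau_i-c_i|$, and $\Delta_i\ge0$. For $m\in[\underline m,1]$, we have $\Delta_i(m)\le C\min(1,|\tau_i-c_i|)$. By compactness, $\Delta_i(m)$ is also bounded away from zero on $\{|\tau_i-c_i|\ge\delta\}$, for each $\delta>0$.

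Take $N(r)=m_t$ with $t=\lfloor rk\rfloor$. By Theorem~\ref{thm:state} and Proposition~\ref{prop:round},
\begin{equation}\label{eq:res}
\sup_{r\le\alpha}\ \E\Big|e(r)-\frac1k\sum_{i\le t}\Delta_i(m_t)\Big|\to0.
\end{equation}
Thus $\E\,e(r)_-\to0$ uniformly. Taking expectations in~\eqref{eq:stab} and applying Gr\"onwall's inequality,
\begin{equation}\label{eq:conv}
\sup_{r\le\alpha}\E\,(M(r)-N(r))_+\to0.
\end{equation}
Given $\F_n$, the variable $\|\tilde\theta-\theta\|$ has variance at most $1$ and second moment $km_n+\|\tilde\theta-\hat\theta_n\|^2$. With~\eqref{eq:conv}, this proves part~1. It also shows that $\mathsf L(\hat\theta_n)-m_n\to0$ in probability.

If~\eqref{eq:track} holds, then~\eqref{eq:low} and~\eqref{eq:res} give $\E|e(r)|\to0$ uniformly. So~\eqref{eq:stab} yields $m_n\to M(\alpha)$. Conversely, suppose $m_n\to M(\alpha)$. By~\eqref{eq:conv} and the properties of $H$,
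\[
e(\alpha)\le M(\alpha)+\int_0^\alpha H(M(\alpha),M(r))\,dr-1+o_P(1)=o_P(1).
\]
By~\eqref{eq:res}, $\frac1k\sum_{i\le n}\Delta_i(m_n)\to0$, and this implies~\eqref{eq:track}. Part~2 follows.

\subsection{Part 3}
The prior mass of the ball $\{\|\theta\|^2\le k\}$ tends to $1/2$. So part~1 remains true when the prior is conditioned on the ball, which gives the lower bound. We prove the upper bound in three steps.

\emph{Step 1: A plug-in noise level.} Let $\theta\sim\N(0,I_k)$ and $\sigma>0$, and let $\tilde\sigma\to\sigma$ be deterministic. Let $\tilde\mu_t$ be~\eqref{eq:post} computed with $\tilde\sigma$, let $\tilde\theta_t$ be its mean, and use $\tau_i=v_i^T\tilde\theta_{i-1}$. For noise levels near $\sigma$, we have $|\partial_\sigma\partial_w\log\Phi(w/\sigma)|\le C(1+w_-)$. The relevant argument is $w=B_i(\tau_i-\eta_i)\ge-|X_i-\eta_i|$. By~\eqref{eq:T2},
\[
\|\tilde\theta_t-\hat\theta_t\|^2\le W_2^2(\mu_t,\tilde\mu_t)\le C\|V\|^2(\tilde\sigma-\sigma)^2\sum_{i\le t}\E\big[1+(X_i-\eta_i)^2\mid\F_t\big].
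\]
Hence $\max_t\E[1_{\Omega_k}\|\tilde\theta_t-\hat\theta_t\|^2]=o(k)$. Under this policy, $v_i$ is independent of $\tilde\theta_{i-1}-\hat\theta_{i-1}$, so~\eqref{eq:track} holds. Part~2 gives $\mathsf L(\tilde\theta_n)\to M_\sigma(\alpha)$ in probability.

\emph{Step 2: Pilot estimates.} Now let $\theta$ be any deterministic sequence in the ball, and fix $\delta\in(0,\alpha)$. Put $\varrho=\|\theta\|^2/k$ and $S^2=1+\varrho+\sigma^2$. Let $Z_i'$ be independent standard normal variables drawn from the seed. For the first $n_0=\lfloor\delta k\rfloor$ samples, use $\tau_i=1+Z_i'$. Then
\[
\Pr(B_i=1)=\Phi(1/S),\qquad\E[B_iv_i]=-a\theta/k,\qquad a=2\varphi(1/S)/S.
\]
The U-statistic with kernel $kB_iB_jv_i^Tv_j$ has mean $a^2\varrho$ and variance at most $4/n_0+2k/(n_0(n_0-1))=O(1/k)$. Combining it with the frequency of $B_i=1$ gives estimates $\hat\varrho\in[0,1]$ and $\hat\sigma^2\ge0$ with errors $O_P(k^{-1/2})$. We may therefore condition on pilot data for which both errors are $O(k^{-1/2})$.

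\emph{Step 3: Reduction to the prior.} Draw $\xi\sim\N(0,(1+\delta-\hat\varrho)I_k)$. For $i>n_0$, set
\[
\theta'=\frac{\theta+\xi}{\sqrt{1+\delta}},\qquad X_i'=\frac{X_i+v_i^T\xi+\sqrt\delta\,Z_i'}{\sqrt{1+\delta}}.
\]
A threshold on $X_i'$ is a known threshold on $X_i$. The $X_i'$ follow the Gaussian model with parameter $\theta'$ and variance $\sigma_\delta^2=(\sigma^2+\delta)/(1+\delta)>0$. Apply the scheme of Step~1 to $\lfloor(\alpha-\delta)k\rfloor$ of them, with $\tilde\sigma^2=(\hat\sigma^2+\delta)/(1+\delta)$. Call its output $\tilde\theta'$.

The scheme is rotation equivariant. So the law of its loss given $\theta'$ depends only on $z=(\|\theta'\|^2-k)/\sqrt k$. Fix $\epsilon>0$, and let $p_k(z)$ be the probability that this loss exceeds $M_{\sigma_\delta}(\alpha-\delta)+\epsilon$. Under the prior $\N(0,I_k)$, the density of $z$ converges locally uniformly to $\varphi_2$. Step~1 therefore implies $\int_{-R}^Rp_k(z)\,dz\to0$ for each $R$.

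Under the actual law, $(1+\delta)\|\theta'\|^2$ is the sum of $(1+\delta-\hat\varrho)\chi^2_{k-1}$ and an independent term equal to $\varrho k+O_P(\sqrt k)$. Thus $z$ is tight and has a uniformly bounded density, so $\E\,p_k(z)\to0$.

Output the projection of $\sqrt{1+\delta}\,\tilde\theta'-\xi$ onto the ball. Its loss is at most $4$, so its risk has upper limit at most $(1+\delta)M_{\sigma_\delta}(\alpha-\delta)$. The sequence $\theta$ was arbitrary, and this bound tends to $M_\sigma(\alpha)$ as $\delta\to0$.\qed

\section{Proof of Theorem 3}\label{app:cost}
Let $h(p)=-p\log p-(1-p)\log(1-p)$ and $G(a)=\E\,h(\Phi(\sqrt a\,Z))$. Then $G(0)=\log2$ and $G(\infty)=0$. The function $f=h\circ\Phi$ satisfies $f''(w)+wf'(w)=-\Lambda(w)$. Gaussian integration by parts gives
\begin{equation}\label{eq:G}
G'(a)=-\frac{\psi(a)}{2(1+a)}.
\end{equation}
Consequently, for $m\le s$, the derivative in $m$ of $2G\big((s-m)/(m+\sigma^2)\big)$ is $H(m,s)/m$.

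By~\eqref{eq:M}, we have $1-m=\int_0^{\alpha^*(m)}H(m,M(r))\,dr$ for $m\in[D,1]$. Put $a_r=(M(r)-D)/(D+\sigma^2)$. Taking $m=D$ gives
\[
\int_0^{\alpha^*(D)}\psi(a_r)\,dr=\alpha_0(D).
\]
Since $\psi\le2/\pi$, this proves $\alpha^*(D)\ge\frac\pi2\alpha_0(D)$. Dividing instead by $m$ and integrating over $[D,1]$ gives, by Fubini's theorem,
\[
\log\frac1D-(1-D)=\alpha^*(D)\log4-2\int_0^{\alpha^*(D)}G(a_r)\,dr.
\]
These two identities and the next lemma prove~\eqref{eq:cost}.

\begin{lem}
With $c=\frac\pi2\log2$, we have $\psi\le G\le c\,\psi$.
\end{lem}
\begin{proof}
By~\eqref{eq:G} and~\eqref{eq:psi},
\[
G(a)\ge\sqrt{1+a}\;\psi(a)\int_a^\infty\frac{db}{2(1+b)^{3/2}}=\psi(a).
\]
For the upper bound, we show $h\circ\Phi\le c\Lambda$. For $p\in(0,1/2]$, put
\[
q=1-p,\qquad d=q-p,\qquad W=pq\,h(p),\qquad g=\sqrt{W/c},\qquad\mathcal I=\varphi\circ\Phi^{-1}.
\]
By symmetry, it suffices to show $g\le\mathcal I$ on this interval. We have $\mathcal I\mathcal I''=-1$, and differentiation gives
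\[
-c\,gg''=E:=\frac12+h+\frac{Y^2}{4W},\qquad Y=dh-pq\,h'=p^2\log p-q^2\log q.
\]
Expanding the logarithms,
\[
\frac Y{pq}=\sum_{j\ge1}\frac{q^j-p^j}{j(j+1)}\in[0,d].
\]
Also $Y'=1-2h$, $W'=2dh-Y\le2dh$ and $h'\ge2d$. Therefore
\[
E'=h'+\frac{Y(1-2h)}{2W}-\frac{Y^2W'}{4W^2}\ \ge\ 2d-d+\frac{Y(1-d^2)}{2W}\ \ge\ 0.
\]
The difference $\Delta=g-\mathcal I$ vanishes at $0$ and at $1/2$. It satisfies $\Delta'(1/2)=0$ and $\Delta''=1/\mathcal I-E/(cg)$. Since $E(1/2)=1/2+\log2>c$, it is negative just to the left of $1/2$.

Suppose that $\Delta$ has a positive maximum at $p_1$. Then it has a negative local minimum at some $p_2\in(p_1,1/2)$. The signs of $\Delta''$ at these two points give $E(p_1)>c>E(p_2)$. This contradicts $E'\ge0$, so $\Delta\le0$.
\end{proof}

\end{document}
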